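# Conjugate gradient methods in narrow curved valleys

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the iterations that nonlinear conjugate gradient methods need on $f=\phi+\frac\kappa2\|c\|^2$ when $\kappa$ is large. Here $\phi$ and $c$ are smooth, no convexity is assumed, and the Jacobian of $c$ has full rank.

We first restart with a period of order $\log(\kappa/\varepsilon)$. The Fletcher-Reeves method, with a strong Wolfe tolerance inversely proportional to that period, and the Polak-Ribière method, with exact line searches, then reach $\|\nabla f\|\le\varepsilon$ in $O(\varepsilon^{-2}+\kappa^{1/3}\varepsilon^{-4/3})$ iterations, up to logarithmic factors. If the floor $c=0$ is curved in every direction, no method that always moves downhill can improve the exponent $1/3$.

Without regular restarts the two methods separate. Take scalar $c$, exact line searches, and a starting point on an arc of the floor with nonzero slope and curvature. The non-negative Polak-Ribière method follows the arc in order $\kappa^{1/3}$ iterations, with a constant that we determine. The Fletcher-Reeves method needs at least order $\kappa^{1/2}$.

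**Key words:** conjugate gradient method, iteration complexity, curved valley, quadratic penalty function, restarts.

## 1. Introduction.

This paper concerns the speed of nonlinear conjugate gradient methods far from a solution, where no single quadratic describes the objective. We examine the classical instance of this situation, the narrow curved valley. The problem is to minimize

$$f(x)=\phi(x)+\frac{\kappa}{2}\|c(x)\|^2, \tag{1.1}$$

where $\phi:\mathbf R^n\to\mathbf R$ and $c:\mathbf R^n\to\mathbf R^m$ are smooth and $\kappa$ is large. We call $\mathcal M=\{x:c(x)=0\}$ the *floor* of the valley. Rosenbrock's function and all quadratic penalty functions for equality constraints have this form.

Writing $g$ for the gradient of $f$, the iteration is

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\qquad x_{k+1}=x_k+\alpha_kd_k. \tag{1.2}$$

The Fletcher-Reeves (FR), Polak-Ribière (PR) and non-negative Polak-Ribière (PR$^+$) methods use

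$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PR}=\frac{\langle g_k,g_k-g_{k-1}\rangle}{\|g_{k-1}\|^2},\qquad \beta_k^{+}=\max\{\beta_k^{\rm PR},0\}. \tag{1.3}$$

A *restart* sets $\beta_k=0$.

Under suitable inexact line searches, Al-Baali (1985) proved global convergence of FR, and Gilbert and Nocedal (1990) proved it for PR$^+$. The two theorems have the same conclusion, $\liminf\|g_k\|=0$. Yet in the experiments of Gilbert and Nocedal, PR$^+$ is often much faster than FR, and only FR gains substantially from regular restarts. Following Powell (1977), they explain why FR is slow to recover from a poor direction. That argument gives no iteration counts.

Worst-case analysis has not accounted for the efficiency of these methods either. Das Gupta, Freund, Sun and Taylor (2023) give strongly convex examples on which FR and PR do no better than steepest descent. Kuruzov, Dorofeev and Gasnikov (2026) show that minimizing over the whole plane of $g_k$ and $d_{k-1}$ gives no acceleration in the worst case. Karimi and Vavasis (2024) obtain accelerated bounds for convex functions by switching to another method when necessary.

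For (1.1), Luenberger (1971) showed that cycles of $m+1$ conjugate gradient steps remove the effect of $\kappa$ on the asymptotic rate near a solution. His analysis does not cover the passage along the valley. For that passage, Brooks (2023) observed numerically that a Levenberg-Marquardt iteration takes a number of steps growing roughly like $\kappa^{1/3}$.

We show that conjugate gradient methods attain this exponent. Our assumptions are given in §2.

In §3 we treat restarted methods, for arbitrary $n$ and $m$, assuming bounded derivatives, a Jacobian of full rank, and sufficiently accurate line searches. We obtain $\|g_k\|\le\varepsilon$ in $O(\varepsilon^{-2}+\kappa^{1/3}\varepsilon^{-4/3})$ iterations, up to logarithms. The standard bound for steepest descent is $O(\kappa\varepsilon^{-2})$. In particular, any penalty parameter up to $\varepsilon^{-2}$ costs only logarithmic factors.

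In §4 we remove the regular restarts. There we assume $m=1$, exact line searches, a start on the floor, and nonzero slope and curvature. PR$^+$ settles into a cycle of four iterations that, after scaling, is the same for all such problems. This gives its iteration count asymptotically, as an explicit multiple of $\kappa^{1/3}$. On the same problems FR needs at least order $\kappa^{1/2}$ iterations.

In §5 we prove that the exponent $1/3$ is optimal among methods that never move uphill, when the floor is curved in every direction. §6 compares the results with published experiments.

## 2. Preliminaries.

**Notation and definitions.** Norms are Euclidean. We write $J$ for the Jacobian of $c$, $c''$ for its second derivative, and $H$ for the Hessian of $f$. We put $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $u_k=d_k/\|d_k\|$. Note that

$$\beta_k^{\rm PR}=(1-\omega_k)\beta_k^{\rm FR},\qquad\text{where}\quad \omega_k=\langle g_k,g_{k-1}\rangle/\|g_k\|^2. \tag{2.1}$$

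The functions $\phi$ and $c$ are always twice continuously differentiable, and $\kappa\ge1$.

**Assumptions 2.1** (i) *The set $\mathcal L=\{x:f(x)\le f(x_1)\}$ is bounded.* (ii) *There are constants $L\ge1$ and $\mu,\rho\in(0,1]$ such that, at all points within distance $\rho$ of $\mathcal L$,*

$$\|\nabla\phi\|,\ \|\nabla^2\phi\|,\ \|c\|,\ \|J\|,\ \|c''\|\le L,\qquad \|J^Tv\|\ge\mu\|v\|\quad\text{for all }v\in\mathbf R^m.$$

We set $\Delta=f(x_1)-\min f$. Since $g=\nabla\phi+\kappa J^Tc$ and $H=\kappa J^TJ+\nabla^2\phi+\kappa\sum_ic_i\nabla^2c_i$, at these points we have

$$\|H\|\le3L^2\kappa,\qquad \kappa\|c\|\le(\|g\|+L)/\mu. \tag{2.2}$$

Two line searches will be used. The *strong Wolfe* search returns $\alpha_k>0$ with

$$f(x_{k+1})\le f(x_k)+\sigma_1\alpha_k\langle g_k,d_k\rangle,\qquad |\langle g_{k+1},d_k\rangle|\le\sigma_2|\langle g_k,d_k\rangle|, \tag{2.3}$$

where $0<\sigma_1<\sigma_2<1$. The *exact* search returns the first positive stationary point of $\alpha\mapsto f(x_k+\alpha d_k)$. With the exact search, $f$ decreases along the whole step, and

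$$\langle g_{k+1},d_k\rangle=0,\qquad \langle g_k,d_k\rangle=-\|g_k\|^2,\qquad \langle y_k,d_{k+1}\rangle=0\ \text{ if }\beta_{k+1}=\beta_{k+1}^{\rm PR}. \tag{2.4}$$

## 3. Methods with regular restarts.

In this section Assumptions 2.1 hold, and the iteration is restarted every $r$ steps. We consider two cases:

**(a)** the FR method with the strong Wolfe search and $\sigma_2\le1/(100r)$;

**(b)** the PR or PR$^+$ method with the exact search. In this case the symbol $\sigma_1$ stands for $1/2$.

We will show that every cycle of $r$ steps either finds a small gradient or reduces $f$ by a definite amount. Suppose a cycle does neither. Lemma 3.1 shows that each step then sees nearly the same Hessian, and Lemma 3.2 shows that consecutive gradients cannot be nearly equal. In Theorem 3.3 we deduce that the normal component of a weighted average of the gradients decays geometrically. The search direction therefore becomes so nearly tangent to the floor that the step must be long.

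As in Paige's (1980) analysis of the Lanczos process, we use only relations between neighboring steps. The weighted average is familiar from residual smoothing; see Zhou and Walker (1994).

The letter $C$ denotes constants that depend only on $L$, $\mu$ and $\rho$. The constant $\eta\in(0,1/4]$ is chosen last, so small that each of the finitely many quantities $C\eta$ and $C\sqrt\eta$ below is as small as required. Fix $\varepsilon\in(0,1]$ and define

$$T=\frac{\eta}{r^2}\min\{\varepsilon^2,\kappa^{-1/3}\varepsilon^{4/3}\},\quad S=\frac{2r}{\varepsilon^2},\quad G=\sqrt{\kappa T},\quad \ell=T\sqrt S,\quad \delta=(1+G)TS.$$

Direct substitution gives

$$\ell\le TS\le\delta\le4\eta/r,\qquad (1+G)\ell\sqrt S=\delta,\qquad \kappa\ell^2\le G\le\sqrt\kappa. \tag{3.1}$$

Consider one cycle, and renumber its iterates $x_1,\dots,x_{r+1}$, so that $d_1=-g_1$. We call the cycle *poor* if

$$\|g_k\|>\varepsilon\quad(1\le k\le r+1)\qquad\text{and}\qquad f(x_1)-f(x_{r+1})<\sigma_1T/2. \tag{3.2}$$

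Let $\mathcal B$ be the closed ball of radius $\ell\le\rho$ about $x_1$. Put $J_1=J(x_1)$ and $E=H-\kappa J_1^TJ_1$. For $x\in\mathcal B$ we have $\|J(x)-J_1\|\le L\|x-x_1\|$, and hence

$$|\langle E(x)v,v'\rangle|\le\kappa L\|x-x_1\|\big(\|J_1v\|\|v'\|+\|v\|\|J_1v'\|\big)+\big(L^2G+L+L\kappa\|c(x)\|\big)\|v\|\|v'\|. \tag{3.3}$$

**Lemma 3.1** *Let $\|p\|^2\le S$ and $0<\tau\le T$, and let the segment from $x$ to $x+\tau p$ lie in $\mathcal B$. Put $y=g(x+\tau p)-g(x)$ and $\nu=\sqrt{\kappa\tau}\,\|J_1p\|$. If $\|g(x)\|\le6LG$ and $\langle y,p\rangle\le2$, then*

$$\nu\le2,\qquad \|y\|\le3L\sqrt{\kappa\tau},$$

*and at every point of the segment*

$$\kappa\|c\|\le C(1+G),\qquad |\tau\langle Hp,p\rangle-\nu^2|\le C\delta.$$

**Proof.** By (2.2) and (3.1), on the segment we have

$$\kappa\|c\|\le\kappa\|c(x)\|+\kappa\tau\|J_1p\|+\kappa L\ell^2\le C(1+G)(1+\nu).$$

Inserting this in (3.3) gives

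$$\tau|\langle Ep,p\rangle|\le2L\ell\sqrt S\,G\nu+C(1+G)(1+\nu)TS\le C\delta(1+\nu).$$

Now $\tau\langle Hp,p\rangle=\nu^2+\tau\langle Ep,p\rangle$, and the mean of the left side over the segment is $\langle y,p\rangle$. Thus $\nu^2\le2+C\delta(1+\nu)$, so $\nu\le2$. The two pointwise bounds follow.

By (3.3) we now have $\|E\|\le C(\kappa\ell+1+G)$ on the segment. Using $1+G\le2\sqrt\kappa$, we obtain

$$\|y\|\le L\nu\sqrt{\kappa\tau}+C\tau(\kappa\ell+1+G)\sqrt S\le\big(2L+C\delta+C\sqrt\delta\big)\sqrt{\kappa\tau}\le3L\sqrt{\kappa\tau}.\qquad\square$$

We next rescale the directions. As long as the $\beta_k$ are positive, put $a_1=1/\|g_1\|^2$ and $a_k=a_{k-1}/\beta_k$. Define $p_k$, $S_k$ and $\tau_k$ by

$$p_k=a_kd_k=-\sum_{j\le k}a_jg_j,\qquad S_k=\sum_{j\le k}a_j,\qquad s_k=\tau_kp_k.$$

Define also

$$b_k=a_k\|g_k\|^2,\qquad \zeta_k=\langle g_{k+1},p_k\rangle,\qquad M_k=\frac{\|g_k\|^2+\|g_{k+1}\|^2}{\kappa\tau_k},\qquad \chi_k=\frac{\langle g_{k+1},g_k\rangle}{\kappa\tau_k},$$

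with $\zeta_0=0$. Then $\langle g_k,p_k\rangle=\zeta_{k-1}-b_k$ and $\|p_k\|^2=\sum_{j\le k}a_j(b_j-2\zeta_{j-1})$. In a poor cycle, therefore, the conditions

$$|b_j-1|\le1/50,\qquad |\zeta_j|\le1/50\qquad(j\le k) \tag{3.4}$$

imply

$$0.94\,S_k\le\|p_k\|^2\le1.06\,S_k\le S,\qquad 0.94\le\langle y_k,p_k\rangle\le1.06. \tag{3.5}$$

Let $\Pi$ be the orthogonal projector onto the range of $J_1^T$, so that $\mu\|\Pi v\|\le\|J_1v\|\le L\|\Pi v\|$. Put $e=(I-\Pi)\nabla\phi(x_1)$ and $K=36L^2$.

**Lemma 3.2** *In a poor cycle, $\beta_2,\dots,\beta_r$ are positive, (3.4) holds with $k=r$, and $\tau_1+\dots+\tau_r\le T$. Moreover, Lemma 3.1 applies to every step, and $M_k\le K$ for $k=1,\dots,r$.*

**Proof.** We first show that $\|g_1\|\le6LG$. Otherwise $\|p_1\|^2<1/(36L^2\kappa T)$. By (2.2), the derivative of $f(x_1+\tau p_1)$, which starts at $-1$, then stays below $-11/12$ on $[0,T]$. Either line search gives $\tau_1>T$ and a decrease of at least $\sigma_1T$, contrary to (3.2).

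If $M_{j-1}\le K$ and $\tau_{j-1}\le T$, then likewise $\|g_j\|\le6LG$. The gradient hypothesis of Lemma 3.1 will thus be available at each stage of the inductions below.

We record some estimates common to both cases. Suppose that Lemma 3.1 applies to steps $1,\dots,k$, and that $M_j\le K$ for $j<k$. For $j\le k$ the lemma gives

$$\max\{\|g_j\|,\|g_{j+1}\|\}\,\|J_1p_j\|\le2\sqrt{M_j},\qquad M_j=\frac{\|y_j\|^2}{\kappa\tau_j}+2\chi_j\le\frac K4+2|\chi_j|. \tag{3.6}$$

Let $H_j$ be the mean of $H$ over step $j$, so that $y_j=\tau_jH_jp_j$. Put $D_j=\langle(H_j-H_{j-1})p_j,p_{j-1}\rangle$. The matrix $\kappa J_1^TJ_1$ cancels in this difference. Hence (3.3), (3.6) and $\|g_j\|\le6LG$ give, for $2\le j\le k$,

$$\kappa^{-1}\|g_j\|^2|D_j|\le CG\ell\sqrt S\big(\sqrt{M_j}+\sqrt{M_{j-1}}\big)+C(1+G)TS\le C\delta\big(1+\sqrt{M_j}\big). \tag{3.7}$$

Finally, $(I-\Pi)g_j=(I-\Pi)[\nabla\phi(x_j)+\kappa(J(x_j)-J_1)^Tc(x_j)]$, and so

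$$\|(I-\Pi)g_j-e\|\le C(1+G)\ell=C\delta/\sqrt S\qquad(j\le k+1). \tag{3.8}$$

*Case (a).* Here $b_k=1$, and (2.3) gives $|\zeta_k|\le\sigma_2(1+|\zeta_{k-1}|)$. As in Al-Baali (1985), it follows that

$$|\zeta_k|\le\sigma:=\sigma_2/(1-\sigma_2)\le1/(99r).$$

This proves (3.4). Step $k$ reduces $f$ by at least $\sigma_1\tau_k/2$, so $\sum\tau_k\le T$ by (3.2). By (3.5), the whole cycle lies in $\mathcal B$.

Assume $M_j\le K$ for $j<k$. Then Lemma 3.1 applies to steps $1,\dots,k$. For $2\le j\le k$, take the scalar product of $a_jg_j=p_{j-1}-p_j$ with $g_{j+1}$ and with $g_{j-1}$:

$$\begin{aligned}a_j\langle g_j,g_{j+1}\rangle&=\zeta_{j-1}-\zeta_j+\tau_j\langle H_jp_j,p_{j-1}\rangle,\\ a_j\langle g_j,g_{j-1}\rangle&=\zeta_{j-2}-\zeta_{j-1}+\tau_{j-1}\langle H_{j-1}p_{j-1},p_j\rangle.\end{aligned}$$

Therefore

$$\chi_j-\chi_{j-1}=\frac{\|g_j\|^2}{\kappa}\left(\frac{\zeta_{j-1}-\zeta_j}{\tau_j}+\frac{\zeta_{j-1}-\zeta_{j-2}}{\tau_{j-1}}+D_j\right).$$

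Put $\bar M=\max\{K,M_k\}$. By (3.7), $|\chi_j-\chi_{j-1}|\le(4\sigma+C\delta)\bar M$. Also $|\chi_1|\le\sigma\bar M$, since $\langle g_2,g_1\rangle=-\zeta_1\|g_1\|^2$. Summing,

$$|\chi_k|\le r(4\sigma+C\delta)\bar M\le\bar M/4.$$

Now (3.6) gives $M_k\le K/4+\bar M/2$, which forces $M_k\le K$.

*Case (b).* Here all $\zeta_j$ vanish. Assume that (3.4) holds at $k$, and that $\beta_j=\beta_j^{\rm PR}>0$ for $2\le j\le k$. Assume also that $\sum_{j<k}\tau_j<T$, and that each step $j<k$ satisfies Lemma 3.1, has $M_j\le K$, and reduces $f$ by at least $\tau_j/4$.

Let $\tau=\min\{\tau_k,\,T-\sum_{j<k}\tau_j\}$ and $\xi(t)=f(x_k+tp_k)$. Since $\xi'(0)=-b_k$ and $\xi'(\tau)\le0$, Lemma 3.1 applies on $[0,\tau]$. It shows that $\tau\xi''$ varies by at most $C\delta$ there, so

$$\xi(\tau)-\xi(0)\le\tfrac\tau2\big(\xi'(0)+\xi'(\tau)\big)+C\delta\tau\le-\tau/4.$$

By (3.2) we must have $\tau=\tau_k$ and $\sum_{j\le k}\tau_j<T$.

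If $k=1$, then $\chi_1=\omega_2=0$ and $M_1\le K$. If $k\ge2$, then (2.4) gives

$$a_k\langle g_{k+1},g_k\rangle=\langle y_k,p_{k-1}\rangle=\tau_kD_k. \tag{3.9}$$

Thus $|\chi_k|\le C\delta(1+\sqrt{M_k})$ by (3.7). From (3.6) we conclude that $M_k\le K$ and $|\chi_k|\le C\delta$. We claim that also $|\omega_{k+1}|\le C\delta$.

Suppose first that $S_k\|e\|^2\ge1/4$. By (3.8), both $(I-\Pi)g_{k+1}$ and $-(I-\Pi)p_k/S_k$ are within $C\delta\|e\|$ of $e$. Since $g_{k+1}$ is orthogonal to $p_k$,

$$\tfrac18\le-\langle(I-\Pi)g_{k+1},p_k\rangle=\langle g_{k+1},\Pi p_k\rangle\le\frac{2\|g_{k+1}\|}{\mu\sqrt{\kappa\tau_k}}.$$

Hence $|\omega_{k+1}|=|\chi_k|\,\kappa\tau_k/\|g_{k+1}\|^2\le C\delta$.

Suppose instead that $S_k\|e\|^2<1/4$. For $j\le k$, (3.8) gives $\|(I-\Pi)p_j\|\le(\frac12+C\delta)\sqrt{S_j}$. By (3.5) and Lemma 3.1,

$$\|p_j\|\le2\|\Pi p_j\|\le C/\sqrt{\kappa\tau_j}.$$

The first $k$ steps therefore have total length at most $CrG/\kappa$, and (3.3) gives $\|E\|\le Cr(1+G)$ on them. Moreover $\|p_{k-1}\|\le\|p_k\|$ and $\|g_k\|^2\|p_k\|^2\le CM_k$. Then (3.9) yields

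$$|\omega_{k+1}|\le Cr(1+G)T/\varepsilon^2\le C\delta.$$

This proves the claim. By (2.1), $\beta_{k+1}^{\rm PR}>0$, and $b_{k+1}=\prod_{j=2}^{k+1}(1-\omega_j)^{-1}$ is within $C\eta\le1/50$ of $1$. The induction is complete. $\square$

**Theorem 3.3** *Suppose that Assumptions 2.1 hold. There are constants $C_1$ and $C_2$, depending only on $L$, $\mu$ and $\rho$, with the following property. Let $0<\varepsilon\le1$ and $r\ge C_1\log(2\kappa/\varepsilon)$. Then method (a) or (b), restarted every $r$ iterations, gives $\|g_k\|\le\varepsilon$ for some*

$$k\le r+1+C_2\,\frac{r^3\Delta}{\sigma_1}\left(\frac1{\varepsilon^2}+\frac{\kappa^{1/3}}{\varepsilon^{4/3}}\right). \tag{3.10}$$

**Proof.** At most $2\Delta/(\sigma_1T)$ cycles can each reduce $f$ by $\sigma_1T/2$. It therefore suffices to show that no cycle is poor.

Consider a poor cycle. Let $\bar g_k=-p_k/S_k$, which is a convex combination of $g_1,\dots,g_k$, and put $Q_k=\|\Pi\bar g_k\|^2$. For $k<r$ we have $\bar g_{k+1}=(1-\theta)\bar g_k+\theta g_{k+1}$, where $\theta=a_{k+1}/S_{k+1}$. Expanding the square and using (3.4) and (3.5),

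$$\|\bar g_{k+1}\|^2-\|\bar g_k\|^2=\frac{\theta}{S_k}\Big[(1-\theta)(b_{k+1}-2\zeta_k)-(2-\theta)S_k\|\bar g_k\|^2\Big]\le-0.82\,\frac{\theta}{S_k}.$$

By (3.8), $\|(I-\Pi)(\bar g_{k+1}-\bar g_k)\|\le C\delta\theta/\sqrt S$. Since $\|\bar g_k\|^2\le1.06/S_k$, it follows that

$$\|(I-\Pi)\bar g_{k+1}\|^2-\|(I-\Pi)\bar g_k\|^2\ge-C\delta\,\theta/S_k.$$

Subtracting, we obtain $Q_{k+1}\le Q_k-\theta/(2S_k)$. On the other hand, (3.5) and (3.6) give

$$\frac{S_kQ_k}{\theta}=S_kQ_k+\frac{\|\Pi p_k\|^2\|g_{k+1}\|^2}{b_{k+1}}\le C.$$

Thus $Q_{k+1}\le(1-1/C)Q_k$, and $Q_1\le\|g_1\|^2\le K\kappa$.

At the last step, Lemma 3.1 and (3.5) give $\kappa\tau_r\|J_1p_r\|^2\ge0.94-C\delta\ge1/2$. As $TS^2\le\varepsilon^{-2}$, we find

$$\frac{\varepsilon^2}{2L^2\kappa}\le\frac1{2L^2\kappa TS^2}\le Q_r\le(1-1/C)^{r-1}K\kappa.$$

This is impossible when $C_1$ is large enough. $\square$

The constants do not depend on $n$ or $m$. The theorem has the following consequence for the problem of minimizing $\phi$ subject to $c=0$.

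**Corollary 3.4** *Let $c(x_1)=0$. Suppose that $\mathcal L$ is bounded for some value of $\kappa$, and that $J$ has rank $m$ on $\mathcal L\cap\mathcal M$. For small $\varepsilon$, apply method (a) with $\kappa=\varepsilon^{-2}$, $r=\lceil C_1\log(2\kappa/\varepsilon)\rceil$ and $\sigma_2=2\sigma_1=1/(100r)$. Within $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ iterations it finds a point $x$ and a multiplier $v=\kappa c(x)$ such that*

$$\|\nabla\phi(x)+J(x)^Tv\|\le\varepsilon,\qquad \|c(x)\|=O(\varepsilon^2).$$

*Each line search can be done with $O(\log(1/\varepsilon))$ evaluations of $f$ and $g$.*

**Proof.** As $\kappa$ grows, the compact sets $\mathcal L$ decrease to $\mathcal L\cap\mathcal M$. Hence Assumptions 2.1 hold for large $\kappa$ with fixed constants, and $\Delta$ stays bounded. The first assertion follows from (3.10) and (2.2).

For the line search, let $\psi(\tau)=f(x_k+\tau p_k)-f(x_k)-\sigma_1\tau\langle g_k,p_k\rangle$. Keep an interval such that $\psi\le0$ and $\psi'<0$ at its left end, while one of these inequalities fails at its right end. Such an interval contains a zero of $\psi'$. Doubling from $\tau=1$ produces one of length at most $1+4\Delta/\sigma_1$, and bisection preserves the property.

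Before termination we have $\|p_k\|^2\le S$. By (2.2), the left end satisfies (2.3) once the length is below $\min\{\rho/\sqrt S,\ \sigma_1/(6L^2\kappa S)\}$. $\square$

Under regularity conditions of a similar kind, Lin, Ma and Xu (2022) obtain order $\varepsilon^{-3}$, up to logarithms, for a proximal quadratic penalty method. El Bourkhissi and Necoara (2025) obtain order $\varepsilon^{-5/2}$ by linearizing $c$ inside the penalty. The order $\varepsilon^{-2}$ is known for exact penalty methods with bounded penalty parameters, which solve a subproblem involving $J$ at each step (Cartis, Gould and Toint, 2011). The method of Corollary 3.4 sees only $f$ and $g$.

## 4. Methods without regular restarts.

We now take $m=1$ and use the exact line search. The dimension $n\ge2$ remains arbitrary.

Where $\nabla c(x)\ne0$, let $e(x)$ be the component of $\nabla\phi(x)$ orthogonal to $\nabla c(x)$. Define the slope, the downhill direction and the curvature by

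$$\gamma=\|e\|,\qquad t=-e/\gamma,\qquad h=\langle\nabla^2c\;t,t\rangle.$$

The following conditions replace Assumptions 2.1.

**Assumptions 4.1** (i) *The point $x_1$ lies on $\mathcal M$ and does not depend on $\kappa$.* (ii) *The equation $z'=t(z)$, $z(0)=x_1$, has a solution on $[0,\bar s]$ along which $\nabla c$, $\gamma$ and $h$ do not vanish.*

Thus $z$ is the steepest descent curve of $\phi$ on the floor, parametrized by arc length. Replacing $c$ by $-c$ if necessary, we take $h>0$. Let $\mathcal U$ be a compact neighborhood of the arc on which $\nabla c$, $\gamma$ and $h$ do not vanish.

We introduce a unit of length $\lambda$, a scaled height $W_k$ on the wall, and a scaled inclination $V_k$:

$$\lambda=\Big(\frac{\gamma}{\kappa h^2}\Big)^{1/3},\qquad W_k=\frac{c(x_k)}{h\lambda^2},\qquad V_k=\frac{\langle\nabla c(x_k),u_k\rangle}{h\lambda}.$$

All coefficients are evaluated at $x_k$. Put $q_k=d_k/\|g_k\|^2$, so that $\langle g_k,q_k\rangle=-1$. We then have the identities

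$$g_k=\nabla\phi(x_k)+\frac{\gamma W_k}{h\lambda}\nabla c(x_k), \tag{4.1}$$

$$\frac1{\|q_k\|}=-\langle\nabla\phi(x_k),u_k\rangle-\gamma W_kV_k, \tag{4.2}$$

$$q_{k+1}=\frac{\beta_{k+1}}{\beta_{k+1}^{\rm FR}}\,q_k-\frac{g_{k+1}}{\|g_{k+1}\|^2}. \tag{4.3}$$

In the next two lemmas $\kappa\to\infty$ along a sequence. For each $\kappa$ an iterate $x_k$ is selected, whose distance from $\mathcal U$ tends to zero. We say that $x_k$ *has state* $(W,V)$ if $W_k\to W$, $V_k\to V$ and $u_k-t(x_k)\to0$.

**Lemma 4.1** *Suppose that $x_k$ has state $(W,V)$ with $WV<1$. Let $w(X)=W+VX+X^2/2$, and suppose that the first positive zero $X^+$ of $ww'-1$ is simple. Put $W^+=w(X^+)$. Then*

$$\|s_k\|/\lambda\to X^+,\qquad W_{k+1}\to W^+,\qquad \omega_{k+1}\to W/W^+.$$

*If $W/W^+>1$, then PR$^+$ sets $\beta_{k+1}=0$ for large $\kappa$. If $W/W^+<1$, then under PR$^+$ the iterate $x_{k+1}$ has state $(W^+,V^+)$, where*

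$$1-W^+V^+=\frac{1-WV}{1-W/W^+}. \tag{4.4}$$

**Proof.** At the point $x_k+\lambda Xu_k$, Taylor's theorem gives

$$c=h\lambda^2\big(w(X)+o(1)\big),\qquad \langle\nabla c,u_k\rangle=h\lambda\big(w'(X)+o(1)\big),\qquad \langle\nabla\phi,u_k\rangle=-\gamma+o(1),$$

uniformly for bounded $X$. Since $\kappa h^2\lambda^3=\gamma$, the derivative of $f$ along $u_k$ is $\gamma(ww'-1)+o(1)$. The first two limits follow.

As $W^+w'(X^+)=1$, we have $W^+\ne0$. Then (4.1) shows that $\|g_{k+1}\|\to\infty$ and $\omega_{k+1}\to W/W^+$. The sign of $\beta_{k+1}^{\rm PR}$ is given by (2.1).

If $W/W^+<1$, then (4.3) gives $q_{k+1}=(1-W/W^+)q_k+o(1)$. Hence $u_{k+1}-t\to0$. Applying (4.2) at $k$ and at $k+1$ yields (4.4). $\square$

The second lemma shows that a steepest descent step erases the errors of the preceding steps.

**Lemma 4.2** *The following statements hold for both FR and PR$^+$.*

(i) *If $d_k=-g_k$ and $1/2\le W_k\le2$, then $x_{k+1}$ has state $(0,0)$, $\|s_k\|=O(\lambda^2)$, and $g_{k+1}-e(x_{k+1})\to0$.*

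(ii) *There is an index $k_0\in\{1,2\}$ such that $x_{k_0}$ has state $(0,0)$ and $x_{k_0}-x_1=O(1/\kappa)$.*

**Proof.** (i) By (4.1), $u_k=-\nabla c/\|\nabla c\|+o(1)$. Along this direction $c$ reaches the value $-h\lambda^2$ within a distance $O(\lambda^2)$. There $f$ is increasing, because $\kappa\lambda^2\to\infty$. Hence $\|s_k\|=O(\lambda^2)$.

The equation $\langle g_{k+1},u_k\rangle=0$ shows that $\kappa c(x_{k+1})$ is bounded. So $W_{k+1}\to0$ and $g_{k+1}$ is bounded. The same equation then shows that $g_{k+1}=e+o(1)$.

Since $\omega_{k+1}=0$, we have

$$d_{k+1}=-g_{k+1}-\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\,g_k=-e+o(1).$$

Both $\langle g_k,d_{k+1}\rangle=-\|g_{k+1}\|^2$ and $\langle\nabla\phi(x_k),d_{k+1}\rangle$ equal $-\gamma^2+o(1)$. Subtracting and using (4.1), we get $\langle\nabla c(x_k),d_{k+1}\rangle=o(\lambda)$. As $\|s_k\|=O(\lambda^2)$, it follows that $V_{k+1}\to0$.

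(ii) If $\nabla\phi(x_1)$ is orthogonal to $\nabla c(x_1)$, take $k_0=1$. Otherwise $u_1$ is a fixed direction transversal to $\mathcal M$. Then $\|s_1\|=O(1/\kappa)$, and $\kappa c(x_2)$ tends to the nonzero limit $\|g_1\|/\langle\nabla c(x_1),u_1\rangle$. Thus $g_2$, $d_2$ and $\beta_2=\beta_2^{\rm FR}=\beta_2^{\rm PR}>0$ are bounded. By (2.4),

$$0=\langle y_1,d_2\rangle=\kappa c(x_2)\langle\nabla c(x_2),d_2\rangle+O(1/\kappa).$$

The normal component of $d_2$ is therefore $O(1/\kappa)$, while its tangential component is $-(1+\beta_2)e+o(1)$. We take $k_0=2$. $\square$

Let us apply Lemma 4.1 three times, starting from the state $(0,0)$. The values are rounded to four decimals.

| $W$ | $V$ | $X^+$ | $W^+$ | $W/W^+$ |
|---|---|---|---|---|
| 0 | 0 | 1.2599 | 0.7937 | 0 |
| 0.7937 | 0 | 0.8597 | 1.1632 | 0.6823 |
| 1.1632 | −1.8465 | 3.3891 | 0.6483 | 1.7944 |

In the variable $v=V+X$, the equation $ww'=1$ reads $v(W-V^2/2+v^2/2)=1$. Its left side is increasing in the first two rows. In the third row $W-V^2/2\approx-0.5416$, and the only local maximum of the left side is below $0.22$. Each equation thus has one real root, which is simple.

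The last ratio exceeds $1$, so PR$^+$ next takes a steepest descent step, and Lemma 4.2 returns it to the state $(0,0)$. We denote the sum of the three values of $X^+$ by $\bar X\approx5.5087$.

**Theorem 4.3** *Suppose that $m=1$ and that Assumptions 4.1 hold. Consider the PR$^+$ method with exact line searches and no regular restarts. Define*

$$N(s)=\frac4{\bar X}\,\kappa^{1/3}\int_0^s\left(\frac{h(z(s'))^2}{\gamma(z(s'))}\right)^{1/3}ds',\qquad \frac4{\bar X}\approx0.7261. \tag{4.5}$$

*Then $x_{1+\lfloor N(s)\rfloor}\to z(s)$ as $\kappa\to\infty$, uniformly for $s\in[0,\bar s]$. For large $\kappa$, the value $\beta_k^{\rm PR}$ is negative at every fourth of these iterations and positive at the others.*

**Proof.** Call an iterate a *base point* if it is $x_{k_0}$, or if it is produced by a step of the kind described in Lemma 4.2(i). By that lemma, every sequence of base points in $\mathcal U$ has state $(0,0)$. The three steps that follow are then described by the table.

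Because the sequence is arbitrary, these limits are uniform over all base points in $\mathcal U$. So for large $\kappa$, whenever $x_k\in\mathcal U$ is a base point, we have $\beta_{k+1}^{\rm PR}>0$, $\beta_{k+2}^{\rm PR}>0$, $\beta_{k+3}^{\rm PR}<0$ and $W_{k+3}\in[1/2,2]$. Hence $x_{k+4}$ is again a base point, $\beta_{k+4}^{\rm PR}>0$, and

$$x_{k+4}=x_k+\bar X\lambda(x_k)\big(t(x_k)+o(1)\big),$$

with a uniform error term.

This is Euler's method for $z'=t(z)$, with a vanishing perturbation of the continuously differentiable field $t$. Put $z_j=x_{k_0+4j}$, $s^{(0)}=0$ and $s^{(j+1)}=s^{(j)}+\bar X\lambda(z_j)$. The discrete Gronwall inequality gives $z_j-z(s^{(j)})\to0$, uniformly while $s^{(j)}\le\bar s$. In particular the $z_j$ stay in $\mathcal U$. Finally,

$$4j=\frac4{\bar X}\sum_{i<j}\frac{s^{(i+1)}-s^{(i)}}{\lambda(z_i)}=N(s^{(j)})+o(\kappa^{1/3}),$$

by convergence of Riemann sums. The integrand in (4.5) is bounded away from zero, and the result follows. $\square$

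By Lemma 4.2(i), the gradient norm at the base points after the first is $\gamma+o(1)$. If $\gamma(z(\bar s))<\varepsilon$, PR$^+$ therefore achieves $\|g_k\|<\varepsilon$ within $(1+o(1))N(\bar s)$ iterations.

FR takes the same first long step. After that, (4.3) shows that $q_k$ hardly changes. The iterates climb the outer wall of the valley, and the steps shorten as they do so.

**Theorem 4.4** *Suppose that $m=1$ and that Assumptions 4.1 hold. Consider the FR method with exact line searches and no restarts. There are positive constants $C_3$ and $C_4$, independent of $\kappa$, such that for large $\kappa$*

$$\|x_k-x_1\|\le C_3(k^2/\kappa)^{1/3}\qquad\text{for all }k\le C_4\sqrt\kappa.$$

*In particular, at least a constant times $\sqrt\kappa$ iterations are needed to move any fixed distance from $x_1$.*

**Proof.** In this proof $\gamma$, $t$, $h$ and $\lambda$ are evaluated at $x_1$, also in the definition of $W_k$. Constants $C$ may depend on $\phi$, $c$ and $x_1$.

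Let $\theta>0$ be a small absolute constant. Choose $R>0$ with the following property. If $\|x-x_1\|\le2R$, $\|q-t/\gamma\|\le R$ and $u=q/\|q\|$, then $\nabla c(x)\ne0$, and the numbers

$$-\langle\nabla\phi(x),u\rangle/\gamma,\qquad \langle\nabla^2c(x)u,u\rangle/h,\qquad 1/(\gamma\|q\|)$$

are within $\theta$ of $1$. Suppose that

$$\|x_k-x_1\|\le R,\qquad \|q_k-t/\gamma\|\le R,\qquad W_k\ge3/4. \tag{4.6}$$

Let $w(X)=c(x_k+\lambda Xu_k)/(h\lambda^2)$. For large $\kappa$ we have $|w''-1|\le\theta$ on $[0,2]$, and (4.2) gives $|w(0)w'(0)|\le2\theta$. Put $X=Y/W_k$ with $0\le Y\le3/2$. Integration gives

$$W_k\,w'(X)=Y+O(\theta),\qquad W_k^2\big(w(X)-W_k\big)=Y^2/2+O(\theta),$$

with absolute constants. The derivative of $f$ along $u_k$ is therefore

$$\gamma\left(Y+\frac{Y^3}{2W_k^3}-1+O(\theta)\right).$$

For small $\theta$, its first zero has $1/2\le Y\le3/2$. Hence $W_{k+1}\ge W_k+1/(9W_k^2)$. Using (4.1) and (4.3), we obtain

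$$W_{k+1}^3\ge W_k^3+\frac13,\qquad \|s_k\|\le\frac{3\lambda}{2W_k},\qquad \|q_{k+1}-q_k\|=\frac1{\|g_{k+1}\|}\le\frac{C\lambda}{W_k}.$$

By Lemmas 4.1 and 4.2 and by (4.2)-(4.3), at $k=k_0+1$ we have $x_k-x_1=O(\lambda)$, $q_k\to t/\gamma$ and $W_k\to2^{-1/3}>3/4$. As long as (4.6) persists from that index on, we have $W_k^3\ge(k-k_0)/3$. Summation then gives

$$\|x_{k+1}-x_1\|\le C\lambda k^{2/3},\qquad \|q_{k+1}-t/\gamma\|\le C\lambda k^{2/3}+o(1).$$

If $C_4$ is small, both right sides are below $R$ for $k\le C_4\sqrt\kappa$. So (4.6) persists throughout this range. $\square$

## 5. A lower bound for all downhill methods.

Suppose that a line search never passes the first local minimizer. Then the iterates are the vertices of a polygonal path along which $f$ does not increase. We bound the number of segments of any such path. The directions are arbitrary, so Newton and quasi-Newton directions are included, and $m$ is again arbitrary.

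**Theorem 5.1** *Let $\phi$ and $c$ be four times continuously differentiable, let $x_1\in\mathcal M$, and let $B$ be the closed ball of radius $R$ about $x_1$. Suppose that $\|c''(x)[u,u]\|\ge h_0>0$ whenever $x\in B\cap\mathcal M$, $J(x)u=0$ and $\|u\|=1$. Suppose also that $D=\phi(x_1)-\min_{B\cap\mathcal M}\phi$ is positive. For each $\kappa$, consider a polygonal path with $N_\kappa$ segments from $x_1$ to the boundary of $B$, along which $f$ is nonincreasing. Then*

$$\liminf_{\kappa\to\infty}\frac{N_\kappa}{\kappa^{1/3}}\ge\left(\frac{h_0^2R^4}{72D}\right)^{1/3}. \tag{5.1}$$

**Proof.** Stop the path when it first meets the boundary. Passing to a subsequence, we may assume that $N_\kappa=O(\kappa^{1/3})$. On the path $f\le\phi(x_1)$, so $\|c\|=O(\kappa^{-1/2})$. The total decrease of $f$ is thus at most $D+o(1)$.

Call a segment *long* if its length is at least $\kappa^{-2/5}$. The other segments have total length $o(1)$.

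Consider a long segment with unit direction $u$ and length $l$, and let $\xi$ be $f$ as a function of arc length on it. Taylor's theorem for $c$ on subsegments of length $\kappa^{-2/5}$ gives $\|Ju\|=O(\kappa^{-1/10})$ at all its points. By compactness, $\|c''[u,u]\|\ge h_0-o(1)$ there. With dots for derivatives along $u$, we get

$$\xi^{(4)}=\kappa\big(3\|\ddot c\|^2+4\langle\dot c,\dddot c\rangle+\langle c,c^{(4)}\rangle\big)+\phi^{(4)}\ge\big(3h_0^2-o(1)\big)\kappa,$$

uniformly over the long segments.

The two-point Radau formula, applied to $\xi'$, states that for some $l'\in[0,l]$

$$\xi(l)-\xi(0)=\frac{3l}4\,\xi'(l/3)+\frac l4\,\xi'(l)-\frac{l^4}{216}\,\xi^{(4)}(l').$$

Since $\xi'\le0$, the segment reduces $f$ by at least $(h_0^2-o(1))\kappa l^4/72$. Summing over the long segments and using Hölder's inequality,

$$R^4-o(1)\le\Big(\sum l\Big)^4\le N_\kappa^3\sum l^4\le\frac{N_\kappa^3}{\kappa}\left(\frac{72D}{h_0^2}+o(1)\right).\qquad\square$$

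The theorem also shows that the power $\varepsilon^{-4/3}$ in (3.10) cannot be improved. Take the helix

$$c(x)=\big(x_{(1)}-\cos x_{(3)},\ x_{(2)}-\sin x_{(3)}\big),\qquad x_1=(1,0,0).$$

Let $\phi$ be a smooth coercive function of $x_{(3)}$ that equals $-2\varepsilon x_{(3)}$ for $|x_{(3)}|\le1/\varepsilon$. It can be chosen so that $L$, $\mu$, $\rho$ and a bound for $\Delta$ do not depend on $\varepsilon$.

In the ball of radius $R=1/\varepsilon$, the component of $g$ in the null space of $J$ has norm $\sqrt2\,\varepsilon$. The iterates must therefore leave this ball. Since $h_0=1/2$ and $D=2$, for large $\kappa$ every downhill method needs more than $\kappa^{1/3}\varepsilon^{-4/3}/9$ iterations.

## 6. Discussion.

Theorems 4.3 and 5.1 can be compared with their constants. Let $n=2$, and let $R\to0$ after $\kappa\to\infty$. The right side of (5.1) is then asymptotic to $72^{-1/3}(h^2/\gamma)^{1/3}R$. On short arcs of a planar valley, PR$^+$ thus uses at most $3.03$ times as many iterations as any downhill method, even one that knows $f$ completely.

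The truncation of $\beta_k^{\rm PR}$ at zero was introduced to secure global convergence. In a curved valley it also acts as an efficient restart rule. For comparison, Powell's (1977) test restarts when $|\omega_k|$ exceeds a fixed positive threshold. If the threshold is below $0.68$, the table shows that the test is triggered after the second long step. The proof of Theorem 4.3 then gives the constant $3/2.1196\approx1.415$ in (4.5), almost twice that of PR$^+$.

For Rosenbrock's function, $\phi=(1-x_{(1)})^2$, $c=x_{(1)}^2-x_{(2)}$ and $\kappa=200$. Along the floor from $(-1,1)$ toward the solution, the integral in (4.5) tends to

$$\int_{-1}^1\left(\frac2{1-x_{(1)}}\right)^{1/3}dx_{(1)}=3.$$

The formula suggests about 13 iterations in the valley, with about 3 truncations. For the extended Rosenbrock function, Gilbert and Nocedal (1990, problem 48) report 23 and 19 iterations of PR$^+$, including the final convergence, with 3 and 4 truncations. FR needed 79 and 61 iterations. Those runs use a moderate $\kappa$, inexact searches and a start off the floor, so the comparison is only indicative.

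The analysis without regular restarts is less general than that of §3. We have not proved a $\kappa^{1/3}$ bound for unrestarted PR$^+$ when $m\ge2$, when $h$ vanishes along the path, or when the line search is inexact. Nor have we tried to minimize the logarithmic factors in (3.10). Finally, Theorem 5.1 does not apply to steps that cross a ridge of $f$.
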